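# Elections without an Agenda: A Principle of Optimality for Cross-Temporal Votes in Mixing Context-Ordinal MDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Preference-based RL, social choice, maximal lotteries, dynamic programming, fictitious play

## Summary

Ordinal dynamic programming chooses each action by a local election, and the resulting policy can lose badly in a global comparison of policies. We show that two conditions repair this for a patient agent: voters compare outcomes taken at different times, and the environment forgets its starting point. Under these conditions, local elections approximate the global maximal lottery, even for cyclic preferences. We find the exact order of the worst-case error, show in what sense each condition is necessary, and prove that ordinal value iteration reaches a nearly unexploitable policy.

## Contribution(s)

1. Proving that, with independently timed comparisons in a finite $\tau$-mixing MDP, every local fixed point has exploitability $O((1-\gamma)\tau^2)$ under maximal lotteries, Borda, Copeland and minimax. This order is tight.
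   **Context:** Anonymous (2026) showed that local fixed points can be very exploitable under synchronous comparisons, and left cross-temporal dynamic programming open.
2. Characterizing when the error vanishes as $\gamma\to1$: among discounted timing schemes, among communicating MDPs, and among positional scoring rules.
   **Context:** Synchronous timing fails for every rule based on pairwise margins. Borda is the only positional rule that succeeds.
3. Proving that cross-temporal value iteration in mixing MDPs becomes nearly unexploitable when $\gamma$ is close enough to 1. A regularized version has polynomial bounds that do not depend on the number of states.
   **Context:** The convergence theorem of Anonymous (2026) needs a high temperature and gives no global guarantee.
4. Extending the guarantee to the synchronous global election of every finite discounted MDP with pairwise margins, by planning with restarts and a step counter.
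   **Context:** Global solutions were already computable by game-solving methods. The new point is that local elections find them.

## Abstract

In a context-ordinal MDP, the action at each state is elected by voters who compare later outcomes. We study elections in which the compared outcomes are taken at independent, geometrically distributed times. If the MDP is finite and all policies mix within $\tau$ steps, we prove that every local fixed point has global exploitability $O((1-\gamma)\tau^2)$. The bound holds for arbitrary pairwise margins under maximal lotteries, Borda, Copeland and minimax, and its order is tight. We then characterize the discounted timing schemes, the communicating MDPs and the positional scoring rules for which the error vanishes as $\gamma\to1$. In a fixed mixing MDP with $\gamma$ close enough to 1, unregularized ordinal value iteration produces a nearly unexploitable nonstationary policy. With KL regularization and a horizon polynomial in $\tau$, $1/\varepsilon$ and $\log|\mathcal A|$, every sufficiently late iterate is itself $\varepsilon$-unexploitable. Adding restarts and a step counter to the planning model removes the mixing assumption.

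## 1 Introduction

Bellman's principle says that a policy which no single action can improve is optimal. Anonymous (2026) asked whether this survives when rewards are replaced by votes. In their context-ordinal MDP, the available actions are rolled out in parallel, the resulting states are compared at each later time, and a voting rule aggregates the discounted ballots. They found that the transition graph can act as a voting agenda and elect a policy that most others defeat. They concluded that one must choose between local dynamic programming and global unexploitability.

That paper leaves three questions. Can the exploitability of the local solution be bounded? Is there efficient dynamic programming when voters compare outcomes at different times? Can an iteration with little regularization approach the global solution?

We answer these together. Suppose the two outcomes on a ballot are taken at independent times in a mixing environment. The choice of action then affects one of the outcomes with small probability, and affects both with much smaller probability. Almost every informative ballot therefore compares a consequence of the choice with a typical outcome of the whole policy. This is the comparison that the global election makes.

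The same effect changes the behavior of value iteration. On a slow time scale, repeated local elections carry out fictitious play in the global game, although the algorithm stores no opponent and fits no reward.

## 2 Preliminaries

### 2.1 Markov Decision Processes

An MDP has finite state set $\mathcal S$, action set $\mathcal A$ of size $n\ge2$, transitions $P$, and discount $\gamma\in[1/2,1)$. Write $\eta=1-\gamma$, $\ell=\ln n$ and $Z=\mathcal S\times\mathcal A$. The norm $\|\cdot\|$ is $\ell_1$, and $e_z$ is the point mass at $z$.

A *decision rule* maps states to distributions over actions, and a stationary policy repeats one rule. General policies may be randomized and history-dependent. The *occupancy* of a policy $\sigma$ from an initial law $\mu$ is
$$y^\sigma_\mu=\sum_{t\ge0}\eta\gamma^t\operatorname{law}(z_t)\in\Delta(Z).$$

For a stationary policy $\pi$, let $x_z$, $x_s$ and $x_\mu$ be its occupancies from a pair, a state and an initial law. Then $x_z=\eta e_z+\gamma\sum_{s'}P(s'|z)x_{s'}$. Average this equation over $y=y^\sigma_\mu$, whose state marginal is $\eta\mu+\gamma yP$. The result is a vector form of the performance difference identity (Kakade & Langford, 2002):
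$$y-x_\mu=\frac1\eta\sum_{s,a}y(s,a)\,(x_{s,a}-x_s).\tag{1}$$

We measure how long the starting point matters by
$$D(\pi)=\max_{z,z'}\|x_z-x_{z'}\|/\eta .$$

The MDP is **$\tau$-mixing** if, for every sequence of $\tau$ decision rules, the state laws reached from any two starting states are within total variation distance $1/2$. Put $\alpha_0=1$ and $\alpha_t=2^{-\lfloor(t-1)/\tau\rfloor}$ for $t\ge1$. Two rollouts that use the same rules from time 1 onward then satisfy
$$\|\operatorname{law}(z_t)-\operatorname{law}(z'_t)\|\le\alpha_t\|\operatorname{law}(z_0)-\operatorname{law}(z'_0)\|.\tag{2}$$
We have $\sum_t\alpha_t\le3\tau$ and $\sum_t t\alpha_t\le5\tau^2$. Hence a stationary policy has a unique invariant law $w\in\Delta(Z)$, and
$$D(\pi)\le6\tau,\qquad\|\operatorname{law}(z_t)-w\|\le2\alpha_t,\qquad\|x_\mu-w\|\le6\eta\tau.\tag{3}$$

An MDP is *communicating* if every state can reach every other under some policy. It is *unichain* if every deterministic stationary policy has exactly one recurrent class.

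### 2.2 Social Choice Theory

Preferences are given by a skew-symmetric *margin* $m:Z\times Z\to[-1,1]$, with no transitivity assumed. Its bilinear extension $M$ satisfies $M(u,u)=0$ and $|M(u,v)|\le\|u\|\|v\|$.

A *pairwise rule* $\nu$ maps each skew-symmetric $n\times n$ matrix $Q$ to a nonempty set of winning lotteries. A *maximal lottery* (Fishburn, 1984) is a lottery $p$ with $Qp\le0$.

**Stable rules.** We call $\nu$ *$(\kappa,\theta)$-stable* if, for every $f\in\mathbb R^n$, every $e\ge0$ and every $p\in\nu(Q)$,
$$\max_{a,b}|Q[a,b]-f(a)+f(b)|\le e\quad\Longrightarrow\quad p\cdot f\ge\max f-\kappa e-\theta .$$
A stable rule nearly maximizes $f$ whenever the margins are nearly differences of $f$. Let $a^*$ maximize $f$. The following rules are stable.

- **Maximal lotteries**, with constants $(1,0)$, because $(Qp)[a^*]\le0$.
- **KL-regularized maximal lotteries** at temperature $T$ with uniform reference, with constants $(1,T\ell)$, because $(Qp)[a^*]\le T\ell$.
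- **Borda**, with constants $(2,0)$, because a winner maximizes the row average of $Q$.
- **Minimax**, with constants $(2,0)$. Row $a^*$ is at least $-e$, so a winner $a$ has $Q[a,a^*]\ge-e$.
- **Copeland**, with constants $(2,0)$. A winner reaches $a^*$ by at most two weak majority wins, and each loses at most $e$ in $f$.
- **Any rule that selects from the top cycle**, with constants $(n-1,0)$, by the same chain argument.

## 3 Cross-Temporal Elections

### 3.1 Motivating Intuition: The Coin-Toss Election

Outcomes have grades $4\succ3\succ2\succ1$. A fair coin either gives grade 2 or gives the agent a choice. The safe action yields grade 3. The risky action yields grade 4 with probability $0.6$ and grade 1 otherwise. All outcomes arrive at the same time.

The local election prefers the risky action by a margin of $0.2$. Between complete policies, the safe one wins by $\tfrac14(-0.2+1-0.2)=0.15$. The local election thus selects the Condorcet loser. In particular, the Condorcet guarantees in Theorems 3 and 4 of Anonymous (2026) fail when transitions are random.

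The local voters never see the branch with grade 2. Now repeat the task, and let them compare the current outcome with the outcome of a different episode. Against that background the safe action scores $0.3$ more than the risky one, whichever action is used in other episodes.

### 3.2 Formal Problem Definition

A **clock** is a symmetric probability distribution $\omega(t,t')$ on pairs of times, with both marginals equal to $\eta\gamma^t$. The margin between two independent rollouts is
$$G_\omega=\sum_{t,t'}\omega(t,t')\,M\big(\operatorname{law}(z_t),\operatorname{law}(z'_{t'})\big).$$

The *synchronous clock* $\omega(t,t)=\eta\gamma^t$ gives the model of Anonymous (2026). The *independent clock* $\omega(t,t')=\eta^2\gamma^{t+t'}$ is a discounted form of the cross-temporal comparisons in their Appendix D. Under it, $G_\omega$ is $M$ applied to the two occupancies. **We use the independent clock unless stated otherwise.**

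For a stationary $\pi$, let $Q^\pi(s)[a,b]$ be the margin of "take $a$ at $s$, then follow $\pi$" over the same rollout with $b$. We call $\pi$ a **fixed point** if $\pi(s)\in\nu(Q^\pi(s))$ for every $s$. Since $Q^\pi$ is continuous in $\pi$, Kakutani's theorem gives a fixed point for upper hemicontinuous rules with compact convex values. These include maximal lotteries and Borda.

The **exploitability** of a policy $\sigma$ is
$$\operatorname{expl}(\sigma)=\sup_\mu\sup_{\sigma'}M(y^{\sigma'}_\mu,y^\sigma_\mu).$$
It is zero exactly when $\sigma$ is a global maximal lottery from every initial law.

This benchmark hardly depends on the clock. For stationary $\pi$ in a $\tau$-mixing MDP, any opponent $\sigma'$ and any clock, (3) gives
$$|G_\omega(\sigma',\pi)-M(y^{\sigma'}_\mu,x_\mu)|\le\sum_t\eta\gamma^t\|\operatorname{law}(z_t)-x_\mu\|\le12\eta\tau ,\tag{4}$$
where $z_t$ follows $\pi$. Our bounds for stationary policies in mixing MDPs therefore also hold in the synchronous global election, up to $12\eta\tau$.

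### 3.3 Ordinal Dynamic Programming with Two Clocks

Fix any stationary initial policy, and let $\pi_k$ equal it for $k<0$. For $k\ge0$, **ordinal value iteration** computes
$$x^k_z=\eta e_z+\gamma\sum_{s'}P(s'|z)x^{k-1}_{s'},\qquad Q_k(s)[a,b]=M(x^k_{s,a},x^k_{s,b}),$$
$$\pi_k(s)\in\nu(Q_k(s)),\qquad x^k_s=\sum_a\pi_k(a|s)\,x^k_{s,a}.$$
Thus $x^k_s$ is the occupancy of the policy $\overleftarrow\pi_k$ that uses $\pi_k$ first, then $\pi_{k-1}$, and so on.

The iteration can be run on voting statistics alone. Extend $Q_k$ to $Q_k(z,z')=M(x^k_z,x^k_{z'})$, and put $U_k(z,z')=M(x^k_z,e_{z'})$. Let $B$ be the transition matrix on $Z$ under $\pi_{k-1}$. Bilinearity gives
$$U_k=\eta m+\gamma BU_{k-1},$$
$$Q_k=\eta^2m+\eta\gamma\big(BU_{k-1}-(BU_{k-1})^\top\big)+\gamma^2BQ_{k-1}B^\top .$$
Cross-temporal comparisons therefore admit Bellman backups, at the cost of one extra table.

## 4 The Principle of Optimality: When Local Implies Global

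### 4.1 Local Fixed Points Are Nearly Unexploitable

**Theorem 1 (Ordinal Principle of Optimality).** *In any finite MDP with any margin, every fixed point $\pi$ of a $(\kappa,\theta)$-stable rule satisfies*
$$\operatorname{expl}(\pi)\le\kappa\eta D(\pi)^2+\theta/\eta .$$
*In a $\tau$-mixing MDP this is at most $36\kappa(1-\gamma)\tau^2+\theta/\eta$.*

*Proof.* Fix $\mu$ and put $x=x_\mu$. At a state $s$, write $x_{s,a}=x+u_a$, so that $\|u_a\|\le\eta D(\pi)$. With $f(a)=M(x_{s,a},x)$,
$$Q^\pi(s)[a,b]=f(a)-f(b)+M(u_a,u_b).\tag{5}$$
Stability gives $M(x_{s,a}-x_s,x)\le\kappa\eta^2D(\pi)^2+\theta$ for all $s$ and $a$. Apply $M(\cdot,x)$ to (1) and use $M(x,x)=0$. ∎

The first bound uses only the elected policy's own $D(\pi)$. The opponent need not mix or be stationary.

### 4.2 The Quadratic Horizon

With rewards, a horizon much longer than $\tau$ makes discounted optimization nearly optimal in the long run. With votes, the horizon must be much longer than $\tau^2$.

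**Theorem 2 (Tightness).** *For every $\tau\ge2$ and $\gamma\in[1/2,1)$, there is a $\tau$-mixing MDP with three states and two actions, and a margin, with the following property. Some deterministic policy strictly wins every one of its local elections and has exploitability at least $\min\{1,\eta\tau^2\}/32$.*

*Proof.* Let $\tau'=\min\{\tau,\lceil\eta^{-1/2}\rceil\}$, $\beta=1-1/\tau'$ and $c=\min\{1,\eta\tau^2\}/32$. The states are $i\in\mathbb Z_3$. With probability $\beta$, *stay* remains at $i$ and *move* goes to $i+1$. Otherwise the next state is uniform. This MDP is $\tau$-mixing.

Let $(i,\text{stay})$ beat $(i+1,\text{stay})$ with margin 1. Let every move pair beat every stay pair with margin $c$, and let move pairs tie.

Under "always stay", the invariant law $w$ is uniform on the stay pairs and ties with each of them. With $\vartheta=\eta/(1-\gamma\beta)$,
$$x_i=\vartheta e_{i,\text{stay}}+(1-\vartheta)w,\qquad x_{i,\text{move}}=\eta e_{i,\text{move}}+\gamma\beta x_{i+1}+\gamma(1-\beta)w .$$
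The local margin of move over stay is therefore $\eta c-\gamma\beta\vartheta^2$.

We have $\gamma\beta\ge1/4$ and $1-\gamma\beta\le\eta+1/\tau'\le5/(2\tau')$. Hence $\gamma\beta\vartheta^2/\eta\ge\eta\tau'^2/25>c$, and staying wins every election. Globally, "always move" beats "always stay" by $c$. ∎

### 4.3 Which Clocks, Environments and Rules Work

The next three theorems vary one ingredient at a time. Sufficiency is proved in Appendix A.1 and necessity in Appendix B.

**Theorem 3 (Clocks).** *Let $\omega_\gamma$ be a family of clocks used in the local elections.*

1. *Suppose $\omega_\gamma(t,t')=o(1-\gamma)$ as $\gamma\to1$ for each fixed pair $t,t'$. Fix $\kappa$ and $\tau$. Then the exploitability of fixed points tends to zero, uniformly over $\tau$-mixing MDPs, margins and $(\kappa,0)$-stable rules.*
2. *Otherwise there are a two-action mixing MDP, a constant $c_0>0$ and a sequence $\gamma\to1$ along which every pairwise rule has, for some margin, a fixed point with exploitability at least $c_0$.*

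The synchronous clock falls in the second case. Neither patience nor a different pairwise rule can repair it.

**Theorem 4 (Environments).** *Fix a communicating MDP and use maximal lotteries. The supremum of exploitability over margins and fixed points tends to zero as $\gamma\to1$ if and only if the MDP is unichain. In that case it is $O(1-\gamma)$.*

Positional rules need full ballots. Suppose that an evaluator is drawn from a fixed population of weak orders on $Z$, and let $m$ be the population's margin. The evaluator ranks $n$ independent samples, one from each $x_{s,a}$, and breaks ties uniformly at random. Position $j$ earns the prize $\phi_j$, where $1=\phi_1\ge\dots\ge\phi_n=0$. The rule elects the actions with the highest expected prize. Equally spaced prizes give Borda.

Let $\rho_x(y)$ be the expected prize of a sample from $y$ ranked against $n-1$ independent samples from $x$. By symmetry $\rho_x(x)=\bar\phi$, the mean prize.

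**Theorem 5 (Positional Rules).** *Every fixed point $\pi$ of a positional rule satisfies, for all $\sigma$ and $\mu$,*
$$\rho_{x_\mu}(y^\sigma_\mu)\le\bar\phi+n^2\eta D(\pi)^2 .$$
*If the rule is not Borda, there is a 1-mixing MDP with a single transitive evaluator in which some policy is a fixed point for all $\gamma$ near 1, with exploitability bounded away from zero.*

So each positional rule approximately solves an $n$-player contest with its own prizes. Under plurality, no challenger ranks first against $n-1$ samples of the elected policy with probability much above $1/n$. This is the defining property of stable lotteries (Cheng et al., 2020). Borda need not elect a Condorcet winner in a single election, yet its patient fixed points in mixing MDPs approximate the maximal lottery.

## 5 From Fixed Points to Algorithms

### 5.1 Value Iteration without Regularization

A discontinuous rule may change its winners forever. The policy that value iteration assembles from these winners still becomes nearly unexploitable.

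**Theorem 6 (Unregularized Value Iteration).** *Fix a finite mixing MDP, a margin, $\kappa$ and $\varepsilon\in(0,1)$. There is $\eta_0>0$ such that, for every $\eta\le\eta_0$, every $(\kappa,\eta_0\eta)$-stable rule and every initial policy,*
$$\operatorname{expl}(\overleftarrow\pi_K)\le\varepsilon\qquad\text{for all }K\ge\frac{\ln(2/\varepsilon)}{1-\gamma}.$$

The proof is in Appendix A.3. The threshold $\eta_0$ comes from compactness and depends on the instance. The guarantee concerns the nonstationary policy $\overleftarrow\pi_K$. It cannot hold for $\pi_K$ alone, which may be deterministic when the solution must randomize.

### 5.2 Polynomial Bounds at Low Temperature

Regularization gives explicit bounds and a stationary policy. Let $\mathrm{KL}(p)$ be the divergence of $p$ from the uniform distribution. Track its discounted future value by
$$c^k_z=\gamma\sum_{s'}P(s'|z)c^{k-1}_{s'},\qquad c^k_s=\eta\,\mathrm{KL}(\pi_k(s))+\sum_a\pi_k(a|s)c^k_{s,a}.$$
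For $k<0$ these are the values of the initial policy.

**Soft ordinal value iteration** takes $\pi_k(s)$ to be the lottery $p$ with
$$p(a)\propto\exp\Big(\frac{(Q_k(s)p)[a]}{\lambda\eta}-\frac{c^k_{s,a}}{\eta}\Big).\tag{6}$$
This is the KL-regularized maximal lottery at temperature $\lambda\eta$, with reference distribution proportional to $e^{-c^k_{s,a}/\eta}$. It exists and is unique because the regularized game is symmetric and strictly concave-convex.

**Theorem 7 (Last-Iterate Guarantee).** *There is an absolute constant $C$ such that the following holds. In every finite $\tau$-mixing MDP, for every margin and initial policy, every $0<\lambda\le1/\ell$ and every $K\ge2\eta^{-1}\ln(1/\eta)$, soft ordinal value iteration satisfies*
$$\operatorname{expl}(\overleftarrow\pi_K)\le\lambda\ell+\frac{C\eta\tau^4}{\lambda},\qquad\operatorname{expl}(\pi_K)\le\lambda\ell+\frac{C\sqrt\eta\,\tau^3}{\lambda}.$$

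The proof is in Appendix A.4. With $\lambda=\varepsilon/(2\ell)$, a horizon of order $\tau^6\ell^2/\varepsilon^4$ makes every sufficiently late stationary iterate $\varepsilon$-unexploitable. We do not claim that the iterates converge to a single point.

### 5.3 Arbitrary Environments

Take any finite MDP with margin $m$, initial law $\mu_0$ and discount $\gamma_0\in(0,1)$. Its synchronous global margin is
$$G(\sigma',\sigma)=(1-\gamma_0)\sum_t\gamma_0^tM\big(\operatorname{law}(z'_t),\operatorname{law}(z_t)\big).$$

Given $\varepsilon\in(0,1)$, put $H=\lceil\ln(2/\varepsilon)/(1-\gamma_0)\rceil$ and $\beta_0=\sqrt{\gamma_0}$. Choose $\eta\le(1-\beta_0)/2$ and put $\beta=\beta_0/\gamma$.

The **restart model** has states $(s,h)$ with $0\le h\le H$. With probability $\beta$ it follows $P$ and increases $h$, capped at $H$. Otherwise it restarts from $\mu_0$ with $h=0$. Two pairs are compared by $m$ if they have the same counter $h<H$, and tie otherwise. A stationary policy of this model is a time-dependent Markov policy of the original MDP.

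**Corollary 8 (No Mixing Assumption).** *There is an absolute constant $c>0$ such that each of the following policies $\pi$ of the restart model satisfies $G(\sigma',\pi)\le\varepsilon$ for every policy $\sigma'$ of the original MDP.*

1. *Any fixed point under maximal lotteries or Borda, if $\eta\le c\,\varepsilon(1-\gamma_0)^3$.*
2. *Any soft iterate $\pi_K$ with $K\ge2\eta^{-1}\ln(1/\eta)$, if $\lambda=\varepsilon(1-\gamma_0)/(16\ell)$ and $\eta\le c\,\varepsilon^4(1-\gamma_0)^{10}/\ell^2$.*

*Proof.* Since $1-\beta\ge(1-\beta_0)/2\ge(1-\gamma_0)/4$, the model is $\lceil4/(1-\gamma_0)\rceil$-mixing.

Run any original policy afresh after each restart. Its occupancy from $\mu_0$ has mass $\eta+\gamma(1-\beta)=1-\beta_0$ at counter 0. At counter $h<H$ it equals $(1-\beta_0)\beta_0^h\operatorname{law}(z_h)$.

The margin in the restart model is therefore $(1-\beta_0)^2/(1-\gamma_0)$ times the first $H$ terms of $G$. This factor is at least $(1-\gamma_0)/4$, so
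$$G(\sigma',\pi)\le\frac{4\operatorname{expl}(\pi)}{1-\gamma_0}+\gamma_0^H .$$
The last term is at most $\varepsilon/2$. Theorems 1 and 7 make the first term at most $\varepsilon/2$. ∎

The restarts occur only in planning. The deployed policy does not use them.

## 6 Related Work

The local election model is due to Anonymous (2026), building on Gemp et al. (2026). Global equilibria for intransitive sequential preferences have been studied by Gilbert et al. (2015), Swamy et al. (2024), Shani et al. (2024) and Wu et al. (2025). Closest to our benchmark are the Markov decision contests of Colaço Carr et al. (2026), for which stationary solutions exist and can be computed in polynomial time.

Those methods optimize against a global opponent, and we do not improve their running times. Our results concern elections that compare only the continuations of actions at one state. To our knowledge, they are the first global exploitability bounds for such elections.

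Several ingredients are classical. Equation (5) is related to Machina's (1982) local utility functions and to Zwicker's (1991) decomposition of margins into Borda and cyclic parts. The relation between discounting and mixing appears in Baxter & Bartlett (2001). The Lyapunov functions behind Theorems 6 and 7 are those of best-response dynamics (Hofbauer & Sorin, 2006) and their smoothed version (Hofbauer & Hopkins, 2005). Our contribution there is to show that value iteration generates these dynamics. Laslier & Laslier (2017) and Brandl & Brandt (2024) obtain maximal lotteries from urn processes without sequential decisions.

## 7 Conclusion

**When the agenda stops mattering.** In a mixing environment with independently timed comparisons, the worst-case exploitability of local fixed points has order $\min\{1,(1-\gamma)\tau^2\}$ for maximal lotteries, Borda, Copeland and minimax. Restarts bring every finite discounted problem with pairwise margins into this regime. Local dynamic programming and near-unexploitability are therefore compatible.

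**What it costs.** The horizon must be long, and the local margins are then only $O((1-\gamma)\tau)$, which makes them harder to estimate. Our results assume exact backups. Sample complexity, the best exponents in Theorem 7, and an explicit threshold in Theorem 6 remain open.

## A Proofs of Main Results

### A.1 Sufficiency in Theorems 3, 4 and 5

**Theorem 3(1).** Let $w$ be the invariant law of a fixed point $\pi$. The rollout from $(s,a)$ has time-$t$ law $w+\delta^a_t$, with $\|\delta^a_t\|\le2\alpha_t$. Using the marginals of $\omega$,
$$Q^\pi(s)[a,b]=M(x_{s,a},w)-M(x_{s,b},w)+\sum_{t,t'}\omega(t,t')M(\delta^a_t,\delta^b_{t'}).$$
The last sum is at most $4\eta\Gamma$ in absolute value, where
$$\Gamma=\eta^{-1}\sum_{t,t'}\omega(t,t')\alpha_t\alpha_{t'}.$$
Stability and (1) give $M(y-x_\mu,w)\le4\kappa\Gamma$ for every opponent occupancy $y$. By (3),
$$M(y,x_\mu)=M(y-x_\mu,x_\mu)\le4\kappa\Gamma+12\eta\tau .$$

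Each row and column of $\omega/\eta$ sums to at most 1. So the terms of $\Gamma$ with $\max(t,t')>T$ contribute at most $2\sum_{t>T}\alpha_t$. The finitely many other terms tend to zero by hypothesis. Letting $\gamma\to1$ and then $T\to\infty$ gives $\Gamma\to0$.

**Theorem 4, "if".** In a unichain MDP, randomized stationary policies also have one recurrent class. Indeed, two disjoint closed sets would remain closed under a deterministic selection from the policy's support.

Let $B_\pi$ be the transition matrix on $Z$. Row vectors with zero sum form an invariant subspace, and $I-\gamma B_\pi$ is invertible on it for every $\gamma\in[0,1]$. For $\gamma=1$ this holds because every invariant vector is a multiple of the invariant law. The inverse is continuous on the compact set of pairs $(\pi,\gamma)$, so it is bounded.

Since $x_z-x_{z'}=\eta(e_z-e_{z'})(I-\gamma B_\pi)^{-1}$, the quantity $D(\pi)$ is bounded uniformly in $\pi$ and $\gamma$. Apply Theorem 1.

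**Theorem 5, upper bound.** Put $x=x_\mu$ and $x_{s,a}=x+u_a$, with $\|u_a\|\le r:=\eta D(\pi)$. Each action's score is multilinear in the $n$ sampling laws, and the scores always sum to $n\bar\phi$.

Perturbing only action $b$ by $u_b$ changes its score by $\rho_x(u_b)$. By symmetry, it changes each other score by $-\rho_x(u_b)/(n-1)$. Along the segment from $(x,\dots,x)$ to $(x+u_a)_a$, each score has second derivative at most $n(n-1)r^2$ in absolute value. Therefore
$$\operatorname{score}(a)=\text{const}+\frac n{n-1}\rho_x(u_a)+E_a,\qquad|E_a|\le\tfrac12n(n-1)r^2,\tag{7}$$
where the constant does not depend on $a$.

Every elected action thus maximizes $\rho_x(u_a)$ to within $n^2r^2$. It follows that $\rho_x(x_{s,a}-x_s)\le n^2r^2$ for all $s$ and $a$. Apply $\rho_x$ to (1). ∎

### A.2 Value Iteration as an Average

Fix the final index $K$ and an initial law $\mu$, and run $\overleftarrow\pi_K$. For $j\le K$, let $\mu_j$ be the state law at the step that uses $\pi_j$. Let $y_j(s,a)=\mu_j(s)\pi_j(a|s)$. Then $\mu_K=\mu$ and $\mu_{j-1}=y_jP$.

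Define $\bar x_j=\sum_s\mu_j(s)x^j_s$. The occupancy of $\overleftarrow\pi_K$ is $\bar x_K$, and the backup gives the exact recursion
$$\bar x_j=\gamma\bar x_{j-1}+\eta y_j .\tag{8}$$
Equations (2) and (8) imply
$$\|x^j_z-x^j_{z'}\|\le6\eta\tau,\qquad\|x^j_z-\bar x_k\|\le6\eta\tau+2\eta|j-k| .\tag{9}$$
The same bounds hold with states in place of pairs, by convexity.

### A.3 Proof of Theorem 6

Let $Y$ be the polytope of $y\in\Delta(Z)$ whose state marginal equals $yP$. Define $E(x)=\max_{y\in Y}M(y,x)$.

Every policy's occupancy from $\mu$ is also the occupancy of a stationary policy (Puterman, 2014, Section 6.9). By (3), it lies within $6\eta\tau$ of $Y$. So it suffices to bound $E(\bar x_K)+6\eta\tau$.

**1. Short windows are approximate best responses.** Consider indices $i<j\le i+L$, with $i\ge0$ and $i+L\le K$. Put $x=\bar x_i$ and $v_j(s)=M(x^j_s,x)/\eta$. By (9), the values of $v_j$ at different states differ by at most $6\tau$.

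Apply (5) and stability to the election at iteration $j$, with $x$ as the reference point. For all $s$ and $a$,
$$v_j(s)\ge M(e_{s,a},x)+\gamma\sum_{s'}P(s'|s,a)v_{j-1}(s')-\zeta,\qquad\zeta=\kappa\eta(6\tau+2L)^2+\theta/\eta .$$
When $a$ is averaged over $\pi_j(s)$, the same relation holds with equality and without $\zeta$.

Average the inequality over $y\in Y$, whose state marginal we call $w$. Average the equality over $y_j$, and subtract. With $b_j=(w-\mu_j)\cdot v_j$, we get
$$M(y,x)-M(y_j,x)\le b_j-\gamma b_{j-1}+\zeta .$$
Since $|b_j|\le6\tau$, summing over the window gives
$$\frac1L\sum_{j=i+1}^{i+L}M(y_j,\bar x_i)\ge E(\bar x_i)-\frac{12\tau}L-6\eta\tau-\zeta .\tag{10}$$

**2. The patient limit.** Suppose the theorem fails. Then there is a sequence of runs and initial laws with $\eta\to0$, $\theta/\eta\to0$, $\eta K\ge T:=\ln(2/\varepsilon)$, and $\liminf E(\bar x_K)\ge\varepsilon$.

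On $[0,T]$, interpolate linearly so that time $T-i\eta$ has value $\bar x_{K-i}$. These paths are 2-Lipschitz. On the interval ending at $T-i\eta$, define a step function with value $y_{K-i}$.

Along a subsequence, the paths converge uniformly to some $u(t)$ and the step functions converge weakly to some $y(t)\in\Delta(Z)$. By (8), $\dot u=y-u$ almost everywhere.

The difference between the state marginal of $y_j$ and $y_jP$ is $\mu_j-\mu_{j-1}$, which telescopes. Hence $y(t)\in Y$ almost everywhere.

Take $L=\lceil\eta^{-1/3}\rceil$. The error in (10) tends to zero, and so does the duration $\eta L$ of a window. Cutting any interval $I$ into windows gives
$$\int_IM(y(t),u(t))\,dt\ge\int_IE(u(t))\,dt .$$
So $M(y(t),u(t))=E(u(t))$ almost everywhere.

**3. Decay.** For almost every $t$, the function $t'\mapsto E(u(t'))-M(y(t),u(t'))$ is nonnegative, vanishes at $t$, and is differentiable there. Its derivative at $t$ is therefore zero, which gives
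$$\frac d{dt}E(u(t))=M\big(y(t),y(t)-u(t)\big)=-E(u(t)).$$
Thus $E(u(T))\le e^{-T}=\varepsilon/2$, a contradiction. ∎

### A.4 Proof of Theorem 7

Here $C$ denotes an absolute constant that may change from line to line. The *span* $\operatorname{sp}$ of a function is its maximum minus its minimum. We may assume $\eta\tau^2\le1$, since otherwise both bounds exceed 1 for large $C$. The assumption on $K$ then gives $\gamma^K\le\eta$ and $\alpha_K\le2\eta$.

We use the standard theory of entropy-regularized MDPs (Geist et al., 2019). Let
$$\Lambda(q)=\max_p\{p\cdot q-\lambda\mathrm{KL}(p)\}.$$
Its gradient is $\operatorname{softmax}(q/\lambda)$. For $x\in\Delta(Z)$, let $q^*$ be the fixed point of
$$(T_xq)(z)=M(e_z,x)+\gamma\sum_{s'}P(s'|z)\Lambda(q(s',\cdot)),$$
and put $\sigma_x(s)=\operatorname{softmax}(q^*(s,\cdot)/\lambda)$.

Consider a Markov policy started from $\mu$, with occupancy $y$ and cost $R=\sum_t\eta\gamma^t\,\mathbb E\,\mathrm{KL}(p_t)$, where $p_t$ is its action lottery at time $t$. Let $g(x)$ be the maximum of $M(y,x)-\lambda R$, which $\sigma_x$ attains. Telescoping the Bellman equation gives
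$$g(x)-\big(M(y,x)-\lambda R\big)=\lambda\sum_t\eta\gamma^t\,\mathbb E\,\mathrm{KL}\big(p_t\,\|\,\sigma_x(s_t)\big).\tag{11}$$

We also use two facts about softmax. Along a direction $d$ in the logits, $\dot p_a=p_a(d_a-p\cdot d)$. So changing the logits by $d$ changes $p$ by at most $\operatorname{sp}(d)$ in norm, and changes $\mathrm{KL}(p)$ by at most $\ell\operatorname{sp}(d)$.

**1. The elections track a smoothed best response.** Fix $0\le k\le K$, and put $x=\bar x_k$ and $\sigma=\sigma_x$. For $0\le j\le K$, define
$$q_j(z)=\frac{M(x^j_z,x)-\lambda c^j_z}\eta,\qquad\xi_j(s,a)=\frac{M(x^j_{s,a}-x^j_s,\;x^j_s-x)}\eta .$$
By (9), $|\xi_j|\le\epsilon_j:=C\eta\tau(\tau+|j-k|)$.

Equation (6) says that $\pi_j(s)=\operatorname{softmax}((q_j+\xi_j)(s,\cdot)/\lambda)$. Hence $\pi_j(s)\cdot q_j(s,\cdot)-\lambda\mathrm{KL}(\pi_j(s))$ is within $2\epsilon_j$ of $\Lambda(q_j(s,\cdot))$. The backups then give
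$$\|q_{j+1}-T_xq_j\|_\infty\le2\epsilon_j .$$

Put $d_j=q_j-q^*$. Integrating the gradient of $\Lambda$ along a segment shows that $T_xq_j-T_xq^*=\gamma B_jd_j$, where $B_j$ is the transition matrix on $Z$ of some decision rule. By (2), a product of $t$ such matrices multiplies spans by at most $\alpha_t$.

Both $q_0$ and $q^*$ are action values of stationary policies, with per-step payoffs bounded by $1+\lambda\ell\le2$. So $\operatorname{sp}(d_0)\le C\tau$, and
$$\operatorname{sp}(d_j)\le C\tau\alpha_j+4\sum_{i<j}\alpha_{j-1-i}\,\epsilon_i\le C\tau\alpha_j+C\eta\tau^2(\tau+|j-k|).$$
Consequently, at every state,
$$\|\pi_j(s)-\sigma(s)\|\le\delta_j,\qquad|\mathrm{KL}(\pi_j(s))-\mathrm{KL}(\sigma(s))|\le\ell\delta_j,\tag{12}$$
where $\delta_j=C[\tau\alpha_j+\eta\tau^2(\tau+|j-k|)]/\lambda$.

**2. The state-action laws track it as well.** Let $y^*$ and $R^*$ be the occupancy and cost of $\sigma$ from $\mu$, and let $w$ be its invariant law.

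The law $y_k$ results from using $\pi_K,\dots,\pi_k$ in turn. Replace these rules by $\sigma$ one at a time, starting with $\pi_k$. By (2) and (12), replacing $\pi_j$ changes the final law by at most $\alpha_{j-k}\delta_j$. After all replacements, the law is within $2\alpha_{K-k}$ of $w$. Also $\|y^*-w\|\le6\eta\tau$. Therefore
$$\|y_k-y^*\|\le\Delta_k:=C\Big(\alpha_{K-k}+\frac{\tau^2\alpha_k+\eta\tau^4}\lambda\Big).$$
Put $R_k=\sum_s\mu_k(s)\mathrm{KL}(\pi_k(s))$. By (12) and $\lambda\ell\le1$, we also have $\lambda|R_k-R^*|\le C\Delta_k$.

**3. A Lyapunov function.** Let $\bar c_k=\sum_s\mu_k(s)c^k_s$, so that $\bar c_k=\gamma\bar c_{k-1}+\eta R_k$. Define
$$\Phi_k=g(\bar x_k)+\lambda\bar c_k .$$
Substitute (8) into $g(\bar x_k)=M(y^*,\bar x_k)-\lambda R^*$, and use $M(y^*,\bar x_{k-1})-\lambda R^*\le g(\bar x_{k-1})$. For $k\ge1$ this gives
$$\Phi_k\le\gamma\Phi_{k-1}+\eta\big[M(y^*,y_k)+\lambda(R_k-R^*)\big]\le\gamma\Phi_{k-1}+C\eta\Delta_k .$$
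The last step uses skew-symmetry: $M(y^*,y_k)=M(y^*,y_k-y^*)$.

Since $\Phi_0\le2$, summing yields
$$\Phi_K\le2\gamma^K+C\eta\sum_{k=1}^K\gamma^{K-k}\Delta_k\le C\eta\tau^4/\lambda .$$
Every opponent has the occupancy of a Markov policy, whose cost is at most $\ell$. So every opponent occupancy $y$ satisfies
$$M(y,\bar x_K)\le g(\bar x_K)+\lambda\ell\le\Phi_K+\lambda\ell .$$
As $\mu$ was arbitrary, the first bound follows.

**4. The last iterate.** Take $k=K$. For the policy $\overleftarrow\pi_K$, the left side of (11) equals $\Phi_K$, because $M(\bar x_K,\bar x_K)=0$. The inequalities of Pinsker and Jensen give
$$\sum_t\eta\gamma^t\,\mathbb E\|p_t-\sigma(s_t)\|\le\sqrt{2\Phi_K/\lambda}.$$
Apply (1) with $\sigma$ as the stationary policy, and use $D(\sigma)\le6\tau$. This gives
$$\|\bar x_K-y^*\|\le6\tau\sqrt{2\Phi_K/\lambda},\qquad\|y^{\pi_K}_\mu-y^*\|\le6\tau\delta_K\le C\eta\tau^4/\lambda .$$
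Add these distances to the first bound. Since $\eta\tau^4\le\sqrt\eta\,\tau^3$, we obtain $\operatorname{expl}(\pi_K)\le\lambda\ell+C\sqrt\eta\,\tau^3/\lambda$. ∎

## B Counterexamples

### B.1 Clocks That Coincide Too Often (Theorem 3(2))

There are fixed times $t,t'$ and $c\in(0,1]$ with $\omega_\gamma(t,t')\ge c\eta$ along a sequence $\gamma\to1$. Let $J=\{t,t'\}$ and $H=\max\{t,t',1\}$.

At state 0, actions $a$ and $b$ enter separate corridors of $H$ states. Both corridors end in a rest state, which returns to 0 with probability $c/8$ per step. At all states other than 0, the two actions are identical. From any state, the chain is at rest after $H+1$ steps with probability at least $(1-c/8)^{H+1}$. So the MDP is mixing.

Count the pairs $(0,a)$ and $(0,b)$ as position 0 of their corridors. Set $\chi=+1$ at the positions in $J$ of corridor $a$, $\chi=-1$ at those of corridor $b$, and $\chi=0$ elsewhere. For $u\in[0,1]$, define
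$$m(z,z')=\tfrac14\big[\chi(z)(|\chi(z')|-u)-\chi(z')(|\chi(z)|-u)\big].$$

Starting from 0, the quantity $\psi_i=\mathbb E|\chi(z_i)|$ does not depend on the policy. By symmetry of $\omega$, every stationary policy has
$$Q^\pi(0)[a,b]=\tfrac12\sum_{i\in J}\sum_{i'}\omega(i,i')(\psi_{i'}-u).$$
Choose $u$ to make this zero. Then $u$ is a weighted average of the $\psi_{i'}$ with total weight at most $2\eta$. Since $\psi_{t'}=1$ has weight at least $c\eta$, we have $c/2\le u\le1$.

All local margins now vanish, under both $m$ and $-m$. Any $p\in\nu(0)$, used at every state, is therefore a fixed point for both margins.

Let $\Psi=\sum_i\eta\gamma^i\psi_i$. As $\gamma\to1$, it tends to $|J|/(H+1+8/c)$, which lies in $(0,c/4)$. Under $m$, "always $b$" beats $p$ by $\tfrac12p(a)\Psi(u-\Psi)$. Under $-m$, "always $a$" beats $p$ by $\tfrac12p(b)\Psi(u-\Psi)$. For $\gamma$ near 1, one of these is at least $c\Psi/16$. ∎

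### B.2 Two Recurrent Classes (Theorem 4, "only if")

Suppose a deterministic policy $\pi$ has distinct recurrent classes $C_1$ and $C_2$. Since the MDP is communicating, there is a pair $z^*=(s,a)$ with $s\in C_2$ and $a\ne\pi(s)$. Let $z^*$ beat each pair $(s',\pi(s'))$ with $s'\in C_1$ by margin 1. Let all other comparisons be ties.

At a state other than $s$, no rollout contains $z^*$, so all local margins vanish. At $s$, the rollout of $\pi(s)$ stays among the on-policy pairs of $C_2$, which tie with everything. Thus $\pi$ is a maximal-lottery fixed point for every $\gamma$.

From a state in $C_1$, the uniformly random policy beats $\pi$ by its occupancy of $z^*$. Its chain is irreducible, so that occupancy has a positive limit as $\gamma\to1$. ∎

### B.3 Positional Rules Other Than Borda (Theorem 5)

The states are levels $1,\dots,n$, and the evaluator prefers higher levels. Let $p$ be uniform on the levels. A sample at level $i$, with ties broken at random, is ranked like a uniform point of $((i-1)/n,i/n)$. Hence $\rho_p(e_i)$ is the average over that interval of
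$$F(v)=\sum_{j=1}^n\phi_j\binom{n-1}{j-1}(1-v)^{j-1}v^{n-j}.$$

The Bernstein polynomials form a basis, and $F$ is affine exactly when the prizes are equally spaced. Otherwise $F$ has degree between 2 and $n-1$. The interval averages are then a polynomial in $i$ of the same degree, so they are not affine on $\{1,\dots,n\}$.

In contrast, $M(e_i,p)=(2i-1-n)/n$ is affine in $i$. So there is a vector $h$ with zero sum such that
$$\rho_p(h)<0<M(h,p).$$
Scale it so that $p+h\ge0$ and $\|h\|\le1$.

Let action 1 draw the next state from $p$, and let every other action draw it from $p+h$. This MDP is 1-mixing. Under "always action 1", the level distribution of $x_{s,a}$ is
$$\eta e_s+\gamma p+\gamma\eta h\,\mathbf 1[a\ne1].$$
Expand as in (7) around $\eta e_s+\gamma p$. The score of action 1 exceeds every other score by
$$-\frac n{n-1}\,\eta\,\rho_p(h)+O(\eta^2),$$
which is positive for small $\eta$. The policy is therefore a fixed point. Yet "always action 2" beats it by a margin that tends to $M(h,p)>0$. ∎
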